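\documentclass[oneside]{amsart}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Es}{E_{\star}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\qb}{\bar q_{\beta}}

\begin{document}

\title{The cost of multi-sampling in spherical pure $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the disorder-averaged probability that $k$ samples from the Gibbs measure of the spherical pure $p$-spin model, $p\geq3$, have all their overlaps close to $q$. At and below the critical temperature, we compute its exponential rate explicitly for every $k$ and every $q$ from the largest multi-samplable overlap upwards. In this range the rate for two samples is the same as for typical disorder, and is a closed expression in the free energies at two temperatures. At every temperature we find an explicit threshold overlap: as $k\to\infty$, the rate has an explicit finite limit above the threshold, and grows linearly at positive overlaps below it. For a finite mixture with no $2$-spin term, linear growth occurs at some $q\in(0,1)$ if and only if all the degrees, except possibly the lowest, are odd.
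\end{abstract}

\maketitle

\section{Introduction}

Fix a non-zero polynomial $\nu(t)=\sum_{p\geq2}\gamma_p^2t^p$, the \emph{mixture}, and call $p$ a degree of $\nu$ if $\gamma_p\neq0$. With independent standard Gaussian tensors $\bJ^{(p)}\in(\R^N)^{\otimes p}$, set
\[
h(x)=N^{-1/2}\sum_p\gamma_p\langle\bJ^{(p)},x^{\otimes p}\rangle,\qquad\text{so that}\qquad\E h(x)h(y)=\nu(\langle x,y\rangle)/N.
\]
The spherical mixed $p$-spin Hamiltonian is $H_N(\sqrt N\sigma)=Nh(\sigma)$, where $\sigma$ lies on the unit sphere $\Sp\subset\R^N$. The model is \emph{pure} if $\nu(t)=t^p$. For $\beta>0$, with $d\sigma$ the uniform probability measure, write
\[
Z_\beta=\int_{\Sp}e^{N\beta h(\sigma)}d\sigma,\qquad F_N(\beta)=\frac1N\log Z_\beta,\qquad E_N=\max_{\Sp}h .
\]
The limits of $\E F_N(\beta)$ and $\E E_N$ are the free energy $F(\beta)$ and the ground state energy $\Es$. The Gibbs measure is $dG=Z_\beta^{-1}e^{N\beta h}d\sigma$.

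Let $A_k(q,\epsilon)$ be the set of tuples $(\sigma_1,\dots,\sigma_k)\in\Sp^k$ with $|\langle\sigma_i,\sigma_j\rangle-q|<\epsilon$ for all $i<j$. Define the \emph{cost} of sampling $k$ replicas at overlap $q$ by
\begin{equation}\label{eq:cost}
I_k^{+}(q)=-\lim_{\epsilon\to0}\liminf_{N\to\infty}\frac1N\log\E G^{\otimes k}\big(A_k(q,\epsilon)\big).
\end{equation}
Define $I_k^-(q)\leq I_k^+(q)$ in the same way with $\limsup$, and write $I_k(q)$ when the two agree. We say that the \emph{typical cost} is $d$ if, for every $\eta>0$ and all small enough $\epsilon$, we have $|N^{-1}\log G^{\otimes k}(A_k(q,\epsilon))+d|\leq\eta$ with probability tending to one.

Subag \cite{Landscapes} calls $q\in[0,1)$ \emph{multi-samplable} if $I_k^+(q)=0$ for all $k$. In \cite{Pure} he solved the pure models by locating the largest multi-samplable overlap $q_\beta$. We ask what \eqref{eq:cost} equals when it is not zero. In particular, does each further replica add to the cost, or can one atypical feature of the disorder serve any number of replicas?

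We first recall the solution in \cite[Theorems 1 and 2]{Pure}. Let $\nu(t)=t^p$ with $p\geq3$, and put
\begin{gather*}
s_\beta(q)=p\beta^2q^{p-2}(1-q)^2,\qquad\cE(s)=\frac{1+(p-1)s}{\sqrt{ps}},\qquad z(q)=\frac q{1-q},\\
g_\beta(q,E)=\beta q^{p/2}E+\tfrac12\log(1-q)+\tfrac12\beta^2\big(1-q^p-pq^{p-1}(1-q)\big).
\end{gather*}
The function
\[
a(q)=p(1-q)\log(1-q)+pq-(p-1)q^2
\]
has a unique zero $q_c=1-s_c$ in $(0,1)$. The critical inverse-temperature is $\beta_c=(ps_cq_c^{p-2})^{-1/2}$, and $\Es=\cE(s_c)$. If $\beta\leq\beta_c$, then $F(\beta)=\beta^2/2$. If $\beta\geq\beta_c$, then $q_\beta\geq q_c$ is the larger solution of $s_\beta(q)=s_c$ in $(0,1)$, and $F(\beta)=g_\beta(q_\beta,\Es)$.

Our answer uses the same functions at energies above $\Es$. The function $\cE$ decreases on $(0,1/(p-1)]$ and increases afterwards, and $s_c<1/(p-1)$ (see the Appendix). For $E\geq\Es$, let $s=s(E)\in(0,s_c]$ solve $\cE(s)=E$, and set
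\begin{equation}\label{eq:Lambda}
\Lambda(E)=\frac{a(1-s)}{2ps}.
\end{equation}
Define the \emph{threshold overlap} $\qb$ to be $q_\beta$ if $\beta\geq\beta_c$. If $\beta<\beta_c$, define it to be the largest solution in $(0,1)$ of
\begin{equation}\label{eq:threshold}
\log(1-q)+\frac{2q}{p(1-q)}=\beta^2q^{p-1}\big((p-1)q-p+2\big).
\end{equation}
We will see in Lemma \ref{lem:max} that $E_\beta(q):=\cE(s_\beta(q))$ increases on $[\qb,1)$ from a value $\bar E_\beta\geq\Es$ to infinity. We may therefore define $\Phi_\beta$ by
\begin{equation}\label{eq:Phi}
\Phi_\beta(E)=F(\beta)\ \text{ for }E\leq\bar E_\beta,\qquad\Phi_\beta(E_\beta(q))=g_\beta(q,E_\beta(q))\ \text{ for }q\in[\qb,1).
\end{equation}

\begin{thm}[A fixed number of replicas]\label{thm:fixed}
Let $\nu(t)=t^p$ with $p\geq3$, and let $k\geq2$. Assume that $\beta\geq\beta_c$ and $q\in[q_\beta,1)$, or that $\beta<\beta_c$ and $q\in[q_c,1)$. Set
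\begin{gather*}
r=\frac{1+(k-1)q}{k},\qquad\beta'=k\beta r^{p/2},\qquad w=\frac{k\beta^2(1+(k-1)q^p)-\beta'^2}{2},\\
D(E)=k\Phi_\beta(E)-\Phi_{\beta'}(E)-w-\tfrac12\log\big(kr(1-q)^{k-1}\big).
\end{gather*}
Then the typical cost is $D(\Es)$, and
\begin{equation}\label{eq:main}
I_k(q)=\min_{E\geq\Es}\big\{\Lambda(E)+D(E)\big\}.
\end{equation}
For $\beta\geq\beta_c$, the two costs are equal if and only if
\begin{equation}\label{eq:criterion}
z(q_{\beta'})\leq k\,z(q_\beta)+z(q_c).
\end{equation}
This condition always holds for $k=2$. Thus, for $\beta\geq\beta_c$ and $q\in[q_\beta,1)$,
\begin{equation}\label{eq:two}
I_2(q)=2F(\beta)-F(\beta')+\tfrac12\beta'^2-\beta^2(1+q^p)-\tfrac12\log(1-q^2),\qquad\beta'=2\beta\Big(\frac{1+q}2\Big)^{p/2}.
\end{equation}
\end{thm}

Formula \eqref{eq:two} gives the upper tail of the averaged overlap distribution throughout the replica symmetry breaking phase, and shows that exponentially rare disorder does not change its rate. For many replicas, rare disorder takes over.

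\begin{thm}[Many replicas]\label{thm:many}
Let $\nu(t)=t^p$ with $p\geq3$, and let $\beta>0$. If $q\in[\qb,1)$, then
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}I_k^{\pm}(q)=\Lambda(E_\beta(q))=\frac{a(1-s_\beta(q))}{2p\,s_\beta(q)}.
\end{equation}
If $q\in(0,\qb)$, then there are $c,C>0$ such that $ck\leq I_k^-(q)\leq I_k^+(q)\leq Ck$ for all large $k$.
\end{thm}

So the function $a$, whose zero gives the critical point, is itself a cost up to an explicit factor. We do not determine the slope of the linear growth. The overlaps in $(0,\qb)$ are forbidden in a strong sense, since no event of probability $e^{-O(N)}$ lets arbitrarily many replicas sit there. Whether such overlaps exist in a mixed model depends on the parities of its degrees.

\begin{thm}[Mixed models]\label{thm:mixed}
Let $\nu$ be a polynomial mixture and let $\beta>0$.
\begin{enumerate}
\item If $\nu$ has degrees $p<p'$ with $p'$ even, then $\sup_kI_k^+(q)<\infty$ for every $q\in(0,1)$.
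\item If there is no such pair and $\gamma_2=0$, then for every small enough $q>0$ there are $c,C>0$ such that $ck\leq I_k^-(q)\leq I_k^+(q)\leq Ck$ for all large $k$.
\end{enumerate}
\end{thm}

For instance, an arbitrarily weak $4$-spin term removes all the forbidden overlaps of the $3$-spin model, while the mixtures $t^3+t^5$ and $t^4+t^5$ have forbidden overlaps at all temperatures.

\subsection{The TAP representation and rare disorder}

Let $F(\beta,q)$ be the limiting free energy of the mixture
\[
\nu_q(x)=\nu(q+(1-q)x)-\nu(q)-\nu'(q)(1-q)x .
\]
It is continuous in $q\in[0,1]$ and lies between $0$ and $\frac12\beta^2\nu_q(1)$. Put $T(q)=\frac12\log(1-q)+F(\beta,q)$, so that $T(0)=F(\beta)$, and let $\Es(q)$ be the ground state energy of the mixture $t\mapsto\nu(qt)$. We use three known results, valid for every mixture without a linear term.

The first is the generalized Thouless--Anderson--Palmer (TAP) representation \cite[Theorem 4 and Corollary 5]{Landscapes}. For $q\in[0,1)$,
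\begin{equation}\label{eq:TAP}
F(\beta)\geq\beta\Es(q)+T(q),
\end{equation}
with equality exactly at the multi-samplable overlaps, which include $0$. There is a largest such overlap $q_\beta$, and
\begin{equation}\label{eq:Onsager}
F(\beta,q_\beta)=\tfrac12\beta^2\nu_{q_\beta}(1).
\end{equation}

Say that an event holds \emph{with overwhelming probability} (w.o.p.) if, for every $K$, it fails with probability at most $e^{-KN}$ for large $N$. The second result \cite[Lemma 15]{Multi} is that for every $\eta>0$,
\begin{equation}\label{eq:lowertail}
F_N(\beta)\geq F(\beta)-\eta\quad\text{w.o.p.}
\end{equation}

The third is the Crisanti--Sommers formula \cite{CS}, proved in \cite{Talagrand,WKChen}. Applied to $\nu_q$, after an affine change of variables, it reads
\begin{equation}\label{eq:CS}
T(q)=\min_\phi\frac12\Big\{\beta^2\int_q^1\nu''\phi\,dt+\int_q^{\hat t}\frac{dt}{\phi}+\log(1-\hat t)\Big\}.
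\end{equation}
The minimum is over concave non-increasing $\phi$ on $[q,1]$ that equal $1-t$ on some interval $[\hat t,1]$ with $\hat t<1$.

Our starting point is that the TAP representation survives on exponentially rare events.

\begin{prop}\label{prop:TAP}
For every polynomial mixture and all $\beta,\eta>0$, w.o.p.
\[
\Big|F_N(\beta)-\sup_{|m|<1}\big\{\beta h(m)+T(|m|^2)\big\}\Big|\leq\eta .
\]
\end{prop}

For a pure model the supremum equals $\Phi_\beta(E_N)$. The disorder therefore enters through the single number $E_N$, which has large deviation rate $\Lambda$. Raising $E_N$ can make any $q\geq\qb$ the optimal value of $|m|^2$, but never a point of $(0,\qb)$. This leads to Theorem \ref{thm:many}.

For Theorem \ref{thm:fixed} we split $k$ replicas into their barycenter and a regular simplex around it. By homogeneity, the barycenter is a single replica at inverse-temperature $\beta'$. The simplex contributes $e^{Nw}$: log-concavity gives the upper bound, and a second moment computation gives the lower bound w.o.p.

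\subsection{Earlier related works}

Replicas with a constrained overlap were studied in physics by Franz, Parisi and Virasoro \cite{FPV}, and for the pure spherical models by Kurchan, Parisi and Virasoro \cite{KPV}, where $g_\beta$ appears. Billoire, Franz and Marinari \cite{BFM} used coupled replicas to study the tail of the overlap distribution of the Sherrington--Kirkpatrick model. Panchenko and Talagrand \cite{PT} proved bounds for coupled spherical systems, and identified the possible overlaps of the pure models with even $p$. Variational formulas for constrained spherical free energies are due to Ko \cite{Ko} for even mixtures, and to H.-B.~Chen \cite{HBChen} for vector models without convexity. These formulas describe typical disorder. By Theorem \ref{thm:many} and \eqref{eq:Gbound} below, the averaged cost can stay bounded in $k$ where the typical cost diverges.

The rate $\Lambda$ is not new. It is minus the complexity computed by Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC}; see \cite{LFD,HS} for large deviations of the ground state energy, and \cite{PDR} for a replica computation of those of the free energy. Boursier \cite{Boursier} and Pei \cite{Pei} relate upper deviations to TAP states in Ising models. For $p=2$, Guionnet and Ma\"ida \cite{GM} expressed the free energy through the limiting spectrum and the top eigenvalue. The short derivation of $\Lambda$ that we include follows the tilting method of Guionnet and Husson \cite{GH}.

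The use of orthogonal replicas to strengthen concentration is Subag's idea \cite{Landscapes}. Lemma \ref{lem:upper} and the lower bound in Proposition \ref{prop:TAP} are versions of his uniform concentration, which we prove here because we need the dependence on $k$. Ramsey's theorem was used to extract tuples with equal overlaps by Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK}.

\section{The basic estimates for equidistant replicas}

In this section $\nu$ is any polynomial mixture. Let $L_N=\max_{|x|\leq1}|\nabla h(x)|$, so that $|h|\leq L_N$ on the unit ball. We use the standard bound
\begin{equation}\label{eq:Lip}
\P(L_N>t)\leq e^{-Nt^2/C}\qquad\text{for }t\geq C=C(\nu).
\end{equation}
We also use Gaussian concentration in the following form. If $\xi$ is a Gaussian field with variances at most $v$ and $X=M^{-1}\log\int e^{M\xi}$, then $\P(\pm(X-\E X)>t)\leq e^{-t^2/(2v)}$.

For $u\in\Sp$, $r\in[0,1]$ and $\tau\in u^\perp$ with $|\tau|\leq1$, define $h^{r,u}$ by
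\begin{equation}\label{eq:band}
h(\sqrt r\,u+\sqrt{1-r}\,\tau)=h(\sqrt r\,u)+\sqrt{1-r}\,\langle\nabla h(\sqrt r\,u),\tau\rangle+h^{r,u}(\tau).
\end{equation}
This field is $2L_N$-Lipschitz and has covariance $\nu_r(\langle\tau,\tau'\rangle)/N$. It is independent of the values of $h$ and $\nabla h$ on the line $\R u$, because it involves only couplings with at least two indices orthogonal to $u$. The loss of one or two dimensions affects neither its limiting free energy nor \eqref{eq:lowertail}.

For a function $f$ and a tuple $\bx=(x_1,\dots,x_k)$ of unit vectors, let
\[
Y_f(\bx)=\int\exp\Big(N\sum_if(Ox_i)\Big)dO,
\]
where $O$ is a Haar orthogonal transformation of the space on which $f$ is defined. For $f=\beta h$ write $Y(Q)$, where $Q$ is the Gram matrix of $\bx$. Under $G^{\otimes k}$, the Gram matrix has density
\begin{equation}\label{eq:density}
e^{O(\log N)}(\det Q)^{(N-k-1)/2}\,Y(Q)Z_\beta^{-k}.
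\end{equation}
Let $Q_q$ have unit diagonal and all other entries equal to $q$. If the entries of $Q$ are within $\epsilon$ of those of $Q_q$, then $\|Q^{1/2}-Q_q^{1/2}\|\leq\sqrt{k\epsilon}$. Taking for $\bx$ the columns of the square roots gives
\begin{equation}\label{eq:Ycont}
|\log Y(Q)-\log Y(Q_q)|\leq kN\beta L_N\sqrt{k\epsilon}.
\end{equation}
Hence, for fixed $k$ and $q\in[0,1)$,
\begin{equation}\label{eq:GY}
\frac1N\log G^{\otimes k}(A_k(q,\epsilon))=\frac12\log\det Q_q+\frac1N\log\frac{Y(Q_q)}{Z_\beta^k}+O\big((1+L_N)\sqrt\epsilon\big)+o(1).
\end{equation}

The ratios of partition functions that we average all lie between $e^{-CNL_N}$ and $e^{CNL_N}$. By \eqref{eq:Lip} and the Cauchy--Schwarz inequality, an event of probability $e^{-KN}$ with $K$ large contributes a negligible part of their expectations, and we discard such events without comment. In particular,
\begin{equation}\label{eq:IY}
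-I_k^+(q)=\frac12\log\det Q_q+\liminf_{N\to\infty}\frac1N\log\E\big[Y(Q_q)Z_\beta^{-k}\big],
\end{equation}
and likewise for $I_k^-$ with $\limsup$.

With $r=(1+(k-1)q)/k$, we have $\det Q_q=kr(1-q)^{k-1}$. Restricting the expectation in \eqref{eq:IY} to $\{L_N\leq C\}$ therefore gives $I_k^+(q)\leq C'k$. This is the linear upper bound in Theorems \ref{thm:many} and \ref{thm:mixed}.

A tuple with Gram matrix $Q_q$ has the form $\sigma_i=\sqrt r\,u+\sqrt{1-r}\,\tau_i$, where $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$ is a regular simplex of unit vectors in $u^\perp$. Since $\sum_i\tau_i=0$, the linear terms in \eqref{eq:band} cancel, and
\begin{equation}\label{eq:bary}
Y(Q_q)=\int_{\Sp}e^{Nk\beta h(\sqrt ru)}W(u)\,du,\qquad W(u):=Y_{\beta h^{r,u}}(\boldsymbol\tau).
\end{equation}
We have $\sum_ih^{r,u}(\tau_i)=\sum_i(h(\sigma_i)-h(\sqrt ru))$, and some rotation takes $u$ to $u'$ while moving no unit vector by more than $|u-u'|$. Therefore
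\begin{equation}\label{eq:WLip}
|\log W(u)-\log W(u')|\leq2kN\beta L_N|u-u'|.
\end{equation}

We will prove Proposition \ref{prop:TAP} after the following three lemmas. For $\eta\in(0,1)$ and $q\in[0,1]$, put $T^\eta(q)=\frac12\log\max\{1-q,\eta\}+F(\beta,q)$.

\begin{lem}\label{lem:copies}
Fix $n$ and a tuple $\bx$ of $k$ unit vectors. Let $\bx^{(n)}$ consist of $n$ copies of $\bx$ in mutually orthogonal subspaces. For large $N$ and every $L$-Lipschitz function $f$ on the unit sphere of $\R^{N-1}$,
\[
\log Y_f(\bx^{(n)})\leq n\log Y_f(\bx)+nkLN^{3/4}+\log2 .
\]
\end{lem}

\begin{lem}\label{lem:upper}
For every $\eta\in(0,1)$ there are $c>0$ and $k_0$ with the following property. If $k\geq k_0$, $\epsilon\leq\epsilon_0(\eta,k)$ and $q\in[0,1]$, then for large $N$, with probability at least $1-e^{-ckN}$,
\[
\frac1{kN}\log G^{\otimes k}(A_k(q,\epsilon))\leq\beta\max_{|m|^2=q}h(m)+T^\eta(q)-F_N(\beta)+\eta .
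\]
\end{lem}

\begin{lem}\label{lem:Ramsey}
Given $k$ and $\epsilon$, there are a finite set $\mathcal Q\subset[0,1]$ and $c>0$, independent of $N$, such that every probability measure $\mu$ on $\Sp$ satisfies $\max_{q\in\mathcal Q}\mu^{\otimes k}(A_k(q,\epsilon))\geq c$.
\end{lem}

\subsection{Proof of Lemma \ref{lem:copies}}
Regard $\bx$ as a tuple in $\R^k$. Let $U_1,\dots,U_n$ be independent uniform $(N-1)\times k$ matrices with orthonormal columns, and let $U=[U_1,\dots,U_n]$. Then $Y_f(\bx)^n$ is the mean of $\exp(N\sum_{j,i}f(U_jx_i))$. In the polar decomposition $U=O(U^TU)^{1/2}$, the frame $O$ is uniform and independent of $U^TU$. The event $\|U-O\|\leq N^{-1/4}$ depends only on $U^TU$, and has probability at least $1/2$ for large $N$. Restrict the mean to this event and replace $U$ by $O$.\qed

\subsection{Proof of Lemma \ref{lem:upper}}
Let $X(u)=(kN)^{-1}\log W(u)$. We may take $\tau_i=\sqrt{k/(k-1)}\,(e_i-\bar e)$, where the $e_i$ are orthonormal with average $\bar e$. Then $|\tau_i-e_i|^2\leq2/k$. Replacing $\tau_i$ by $e_i$ and applying Lemma \ref{lem:copies} to $k$ copies of one vector, we get
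\[
\limsup_{N\to\infty}\E X(u)\leq F(\beta,r)+C/\sqrt k ,
\]
where $C$ depends only on $\nu$ and $\beta$. The variance of $k^{-1}\sum_ih^{r,u}(\tau_i)$ is
\[
\frac1{kN}\Big(\nu_r(1)+(k-1)\nu_r\big(-\tfrac1{k-1}\big)\Big)\leq\frac{2\nu(1)}{kN}.
\]

Fix $\delta>0$. Apply concentration at the points of a $k^{-1/2}$-net of $\Sp$, and use \eqref{eq:Lip} and \eqref{eq:WLip}. For large $k$, the inequalities
\[
L_N\leq\delta\sqrt k,\qquad\max_uX(u)\leq\E X+\delta+2\beta\delta
\]
hold outside an event of probability at most
\[
e^{-\delta^2kN/C}+(3\sqrt k)^Ne^{-\delta^2kN/(4\beta^2\nu(1))}\leq e^{-ckN},\qquad c=c(\delta)>0 .
\]
When they hold, we also have $|h(\sqrt ru)-h(\sqrt qu)|\leq\delta$ for all $u$, since $0\leq r-q\leq1/k$.

Finally, $\det Q\leq k(1-q)^{k-1}+C_k\epsilon$ on $A_k(q,\epsilon)$. For $k$ large and then $\epsilon$ small, this gives $\frac1{2k}\log\det Q\leq\frac12\log\max\{1-q,\eta\}+\delta$, uniformly in $q$. Insert these bounds into \eqref{eq:density}, \eqref{eq:Ycont} and \eqref{eq:bary}, and use the uniform continuity of $F(\beta,\cdot)$. The lemma follows by choosing $\delta$ small, then $k$ large, then $\epsilon$ small.\qed

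\subsection{Proof of Lemma \ref{lem:Ramsey}}
Choose $\mathcal Q$ so that the intervals $(q-\epsilon,q+\epsilon)$ cover $(-\epsilon,1]$. Color a pair of points by an interval containing their overlap, or by an extra color if the overlap is at most $-\epsilon$. A clique of the extra color has at most $1+1/\epsilon$ points. By Ramsey's theorem there is $R=R(k,\epsilon)$ such that any $R$ points contain a tuple in $A_k(q,\epsilon)$ for some $q\in\mathcal Q$. Applying this to $R$ independent samples from $\mu$ gives the claim, with $1/c=|\mathcal Q|\binom Rk$.\qed

\subsection{Proof of Proposition \ref{prop:TAP}}
Given $K$, choose $L$ with $\P(L_N>L)\leq e^{-2KN}$, and work on $\{L_N\leq L\}$.

For the upper bound on $F_N(\beta)$, combine Lemmas \ref{lem:upper} and \ref{lem:Ramsey} with $ck>2K$. They bound $F_N(\beta)$ by $\max_{|m|\leq1}\{\beta h(m)+T^\eta(|m|^2)\}+2\eta$. We may take $\eta$ so small that the expression in braces is negative when $|m|^2>1-\eta$. Since $T(0)\geq0$, we can then replace $T^\eta$ by $T$.

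For the lower bound, fix $q<1$ and $u\in\Sp$. Let $V$ be a subspace of codimension two orthogonal to $u$ and $\nabla h(\sqrt qu)$, chosen as a function of these two vectors. It is independent of $h^{q,u}$. The projection of a uniform point of $\Sp$ onto $V^\perp$ is within $1/N$ of $\sqrt qu$ with probability $(1-q)^{N/2}e^{o(N)}$, and the direction of its projection onto $V$ is independent and uniform. By \eqref{eq:band},
\[
F_N(\beta)\geq\beta h(\sqrt qu)+\frac12\log(1-q)+\frac1N\log\int_{\Sp\cap V}e^{N\beta h^{q,u}(\tau)}d\tau-o(1).
\]
By \eqref{eq:lowertail} for $\nu_q$, the right-hand side is at least $\beta h(\sqrt qu)+T(q)-\eta/2$ w.o.p., with a failure probability that does not depend on $u$.

Values of $q$ above some $q_0(L)<1$ are irrelevant to the supremum. A union bound over a fine finite grid in $[0,q_0]$ and a fine net of $\Sp$ with $e^{O(N)}$ points completes the proof.\qed

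\section{The free energy as a function of the ground state energy}

In this section and the next two, $\nu(t)=t^p$ with $p\geq3$. Put $\ell=(p-2)/p$. The function $s_\beta$ increases on $(0,\ell)$ and decreases on $(\ell,1)$, and $q_c>\ell$. A direct computation gives
\begin{equation}\label{eq:dg}
\partial_qg_\beta(q,E)=\tfrac p2\beta q^{p/2-1}\big(E-\cE(s_\beta(q))\big).
\end{equation}
For $E\geq\Es$, define
\[
\psi_E(q)=\frac{E^2q}{2(p-(p-1)q)}+\frac12\log(1-q),\qquad b(E)=\big(p\,s(E)(1-s(E))^{p-2}\big)^{-1/2}.
\]
Then $b(\Es)=\beta_c$, and $b$ is strictly increasing because $s(E)<1/(p-1)$.

\begin{lem}\label{lem:key}
For $E\geq\Es$, $\beta>0$ and $q\in(0,1)$,
\[
g_\beta(q,E)-\beta^2/2\leq\psi_E(q)\leq\Lambda(E).
\]
The second inequality is an equality exactly at $q=1-s(E)$. At that point, the first is an equality exactly for $\beta=b(E)$. In particular, $\Lambda$ is convex and increasing, grows quadratically, and vanishes at $\Es$.
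\end{lem}

\begin{lem}\label{lem:max}
The threshold $\qb$ is well defined, and $E_\beta$ increases on $[\qb,1)$ from $\bar E_\beta\geq\Es$ to infinity. For all real $E$,
\begin{equation}\label{eq:Phivar}
\Phi_\beta(E)=\max_{q\in[0,1)}\big\{\beta q^{p/2}E+T(q)\big\}.
\end{equation}
The set $M(E)$ of maximizers is $\{0\}$ for $E<\bar E_\beta$, is $\{0,\qb\}$ for $E=\bar E_\beta$, and is $\{q\}$ for $E=E_\beta(q)$ with $q>\qb$. Moreover, $\qb>\ell$ and $s(E_\beta(q))=s_\beta(q)$ on $[\qb,1)$.
\end{lem}

By homogeneity, $\max_{|m|^2=q}h(m)=q^{p/2}E_N$. Proposition \ref{prop:TAP} and \eqref{eq:Phivar} thus give, for every $\eta>0$,
\begin{equation}\label{eq:FPhi}
|F_N(\beta)-\Phi_\beta(E_N)|\leq\eta\quad\text{w.o.p.}
\end{equation}

\begin{lem}\label{lem:LDP}
$E_N$ satisfies a large deviation principle at speed $N$, with rate $\Lambda$ on $[\Es,\infty)$ and $+\infty$ below $\Es$.
\end{lem}

\subsection{Proof of Lemma \ref{lem:key}}
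The left-hand side is a concave quadratic in $\beta$. Its maximum is $\psi_E(q)$, attained at $\beta=Eq^{1-p/2}/(p-(p-1)q)$, which equals $b(E)$ when $q=1-s(E)$.

The derivative $\psi_E'(q)$ has the sign of $E-\cE(1-q)$. Hence $\psi_E$ decreases on a possibly empty initial interval, increases up to $1-s(E)$, and decreases afterwards. We have $\psi_E(0)=0$ and $\psi_E(1-s(E))=\Lambda(E)$. The latter is non-negative because $a\geq0$ on $[q_c,1)$ (see the Appendix). The properties of $\Lambda$ follow from $\Lambda(E)=\max_q\psi_E(q)$.\qed

\subsection{Proof of Lemma \ref{lem:max}}
Maximizers are monotone: if $E<E'$, $q\in M(E)$ and $q'\in M(E')$, then $q\leq q'$. By \eqref{eq:TAP}, $M(\Es)$ is the set of multi-samplable overlaps. We first prove that if $E>\Es$ and $0<q\in M(E)$, then
\begin{equation}\label{eq:three}
F(\beta,q)=\tfrac12\beta^2\nu_q(1),\qquad s_\beta(q)=s(E),\qquad q>\ell .
\end{equation}

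Let $x$ be the largest multi-samplable overlap of the mixture $\nu_q$, and let $q'=q+(1-q)x$. Since $(\nu_q)_x=\nu_{q'}$, equality in \eqref{eq:TAP} for $\nu_q$ reads $T(q)=\beta e+T(q')$. Here $e$ is the ground state energy of the mixture $t\mapsto\nu_q(xt)=q'^p\nu_{q/q'}(t)$. Suppose that $x>0$. Dividing \eqref{eq:TAP} at the overlap $q/q'$ by the inverse-temperature, and sending the latter to infinity, we get $e\leq\Es(q'^{p/2}-q^{p/2})$. As $E>\Es$, the point $q'$ gives a strictly larger value than $q$ in \eqref{eq:Phivar}, a contradiction. So $x=0$, and \eqref{eq:Onsager} gives the first claim in \eqref{eq:three}.

For the second claim we argue as in \cite[Lemmas 5 and 7]{Pure}. The free energy $F(\beta,q)$ is a convex function of the square roots of the coefficients of $\nu_q$, and these are smooth in $q\in(0,1)$. So $F(\beta,\cdot)$ is touched from below at $q$ by a smooth function, and all smooth functions touching it from above at $q$ have the same derivative there. One of them is $\frac12\beta^2\nu_{\cdot}(1)$, and the maximality of $q$ provides another. By \eqref{eq:dg}, we obtain $\cE(s_\beta(q))=E$.

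By Jensen's inequality in the terms of higher degree, the first claim forces the quadratic part of $\nu_q$ to have the annealed free energy too. Its coefficient is $\frac12p(p-1)q^{p-2}(1-q)^2$, and the $2$-spin model has critical inverse-temperature $1/\sqrt2$ \cite[Appendix]{Pure}. Hence $s_\beta(q)\leq1/(p-1)$, and so $s_\beta(q)=s(E)$.

For the third claim, if $\beta\geq\beta_c$ then $q\geq q_\beta>\ell$ by monotonicity. If $\beta<\beta_c$ and $q\leq\ell$, then \eqref{eq:dg} is negative on $(0,q)$. This gives $g_\beta(q,E)<\beta^2/2=T(0)$, contradicting maximality. We have proved \eqref{eq:three}.

Now let $\bar E\geq\Es$ be the largest $E$ with $0\in M(E)$. For $E<\bar E$, monotonicity gives $M(E)=\{0\}$. For $E>\bar E$, the only maximizer is the solution $q(E)\in(\ell,1)$ of $s_\beta(q)=s(E)$. It increases continuously to $1$, and the maximum is $g_\beta(q(E),E)>F(\beta)$. Let $\bar q$ be the limit of $q(E)$ as $E\searrow\bar E$. By continuity,
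\[
\bar q\in M(\bar E),\qquad s_\beta(\bar q)=s(\bar E),\qquad g_\beta(\bar q,\bar E)=F(\beta).
\]
It remains to show that $\bar q=\qb$ and $M(\bar E)=\{0,\bar q\}$.

Suppose that $\beta<\beta_c$. Then $\bar q$ is the largest solution of $g_\beta(q,E_\beta(q))=\beta^2/2$, and this equation simplifies to \eqref{eq:threshold}. Since $\beta\neq b(\Es)$, Lemma \ref{lem:key} rules out $\bar E=\Es$. Thus \eqref{eq:three} applies at $\bar E$, and $M(\bar E)=\{0,\bar q\}$.

Suppose that $\beta\geq\beta_c$. Since $0<q_\beta\in M(\Es)$, we have $\bar E=\Es$ and $\bar q=q_\beta$. We must exclude maximizers in $(0,q_\beta)$. Let $\phi$ equal $1-t$ on $[q_\beta,1]$ and be affine on $[0,q_\beta]$, with $\phi(0)=(1-q_\beta)/s_c\leq1$. Put $U(q)=\frac12\int_0^q(\beta^2\nu''\phi+1/\phi)$. By \eqref{eq:Onsager} and \eqref{eq:CS},
\begin{equation}\label{eq:TU}
T(q)+U(q)\leq T(q_\beta)+U(q_\beta)\qquad\text{for }q\leq q_\beta .
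\end{equation}
With $x=1-\phi(q)/\phi(0)\in(0,q_c]$,
\[
\int_0^q\beta^2\nu''\phi=\beta^2\phi(0)q^{p-1}\big(p-(p-1)x\big),\qquad\int_0^q\frac1\phi=-\frac{q\log(1-x)}{x\phi(0)}.
\]
Since $\psi_{\Es}(x)\leq0$, the product of these integrals is at least $(\beta q^{p/2}\Es)^2$. Equality holds exactly when $x=q_c$, that is, when $q=q_\beta$. In that case $s_\beta(q_\beta)=s_c$ shows that the first integral, and hence the second, equals $\beta q_\beta^{p/2}\Es$. So $U(q)\geq\beta q^{p/2}\Es$ on $(0,q_\beta]$, with equality exactly at $q_\beta$. Now \eqref{eq:TU} excludes the points of $(0,q_\beta)$.\qed

\subsection{Proof of Lemma \ref{lem:LDP}}
Since $E_N\geq F_N(\beta)/\beta$ for all $\beta$, \eqref{eq:lowertail} gives $E_N\geq\Es-\eta$ w.o.p. Fix $E>\Es$ and take $\beta=b(E)>\beta_c$. Then $s_\beta(1-s(E))=s(E)$, and Lemmas \ref{lem:key} and \ref{lem:max} give
\begin{equation}\label{eq:tilt}
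\Phi_\beta(E')-\Lambda(E')\leq\beta^2/2\quad\text{for }E'\geq\Es,\text{ with equality exactly at }E'=E.
\end{equation}
As $\E Z_\beta=e^{N\beta^2/2}$, Markov's inequality and \eqref{eq:FPhi} yield $\P(E_N\geq E)\leq e^{-N\Lambda(E)+o(N)}$. This proves the upper bound.

By this upper bound and \eqref{eq:tilt}, the event $|E_N-E|\geq\delta$ carries an exponentially small fraction of $\E Z_\beta$. On its complement, $F_N(\beta)\leq\Phi_\beta(E)+2\beta\delta$ w.o.p. Hence $\P(|E_N-E|<\delta)\geq e^{-N(\Lambda(E)+3\beta\delta)}$ for large $N$, which proves the lower bound.\qed

\section{Proof of Theorem \ref{thm:fixed}}

By homogeneity, $k\beta h(\sqrt ru)=\beta'h(u)$ in \eqref{eq:bary}. Also $\frac12\beta^2\sum_{i,j}\nu_r(\langle\tau_i,\tau_j\rangle)=w$, so that $\E W(u)=e^{Nw}$. The next two lemmas, proved at the end of the section, let us replace $W(u)$ by its mean.

\begin{lem}\label{lem:concave}
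For all $\theta,\beta''>0$,
\[
\E\big[Y(Q_q)Z_{\beta''}^{-\theta}\big]\leq e^{Nw+o(N)}\,\E\big[Z_{\beta'}Z_{\beta''}^{-\theta}\big].
\]
\end{lem}

\begin{lem}\label{lem:second}
Under the assumptions of Theorem \ref{thm:fixed}, for every $\eta>0$ we have $Y(Q_q)\geq e^{N(w-\eta)}Z_{\beta'}$ w.o.p.
\end{lem}

Take $(\theta,\beta'')=(1,\beta')$. Markov's inequality and Lemma \ref{lem:second} show that $N^{-1}\log Y(Q_q)\to w+F(\beta')$ in probability. By \eqref{eq:GY}, the typical cost is $D(\Es)$.

Next take $(\theta,\beta'')=(k,\beta)$. The two lemmas, \eqref{eq:FPhi}, Lemma \ref{lem:LDP} and Varadhan's lemma give
\[
\lim_{N\to\infty}\frac1N\log\E\big[Y(Q_q)Z_\beta^{-k}\big]=w+\max_{E\geq\Es}\big\{\Phi_{\beta'}(E)-k\Phi_\beta(E)-\Lambda(E)\big\}.
\]
Together with \eqref{eq:IY}, this proves \eqref{eq:main}.

Now let $\beta\geq\beta_c$. Since $r-q=(1-q)/k$, we have $s_{\beta'}(q/r)=s_\beta(q)$. As $\ell<q<q/r<1$, it follows that $\beta'>\beta$. For $E\geq\Es$, put $t=\sqrt{s(E)/p}$, and let $z_\beta$ be the value of $z(\cdot)$ at the positive maximizer in \eqref{eq:Phivar}. The equation for this maximizer becomes
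\[
\beta=t\,y(z_\beta),\qquad y(z):=z(1+1/z)^{p/2},
\]
and $y$ is increasing for $z>z(\ell)=(p-2)/2$. Differentiating \eqref{eq:Phivar}, the identity $\Lambda(E)=\max_q\psi_E(q)$, and the last equation, we get
\[
\Phi_\beta'(E)=tz_\beta,\qquad\Lambda'(E)=t\,z(1-s(E)),\qquad\Phi_\beta''(E)=\frac{pz_\beta}{2z_\beta-p+2}\,\Big|\frac{dt}{dE}\Big|,
\]
with derivatives from the right at $\Es$.

The last fraction decreases in $z_\beta$, and $z_{\beta'}>z_\beta$. So $0\leq\Phi''_{\beta'}\leq\Phi_\beta''$, and $\Lambda+D$ is convex. It is minimized at $\Es$ exactly when its derivative there is non-negative, which is \eqref{eq:criterion}.

Finally, let $k=2$. Then $\beta'<2\beta$, and \eqref{eq:A3} in the Appendix gives
\[
y(z(q_{\beta'}))<2y(z(q_\beta))\leq y\big(2z(q_\beta)+z(q_c)\big).
\]
Hence \eqref{eq:criterion} holds, and $I_2(q)=D(\Es)$, which is \eqref{eq:two}.\qed

\subsection{Proof of Lemma \ref{lem:concave}}
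View $Z_{\beta''}$ as a function of the tensor $\bJ=\bJ^{(p)}$. For a deterministic tensor $\bA$, set
\[
\mathcal L(\bA)=\frac1N\log\E\,Z_{\beta''}(\bJ+\sqrt N\bA)^{-\theta}.
\]
This function is rotation invariant and $\theta\beta''$-Lipschitz in the Euclidean norm. Since $\log Z_{\beta''}$ is convex, $\mathcal L$ is concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}.

Let $\sigma_i=\sqrt ru+\sqrt{1-r}\,\tau_i$, $\bA_1=\beta\sum_i\sigma_i^{\otimes p}$ and $\bA_0=\beta'u^{\otimes p}$. Rotation invariance and a shift of the Gaussian measure give
\[
\E\big[Y(Q_q)Z_{\beta''}^{-\theta}\big]=e^{N(|\bA_1|^2/2+\mathcal L(\bA_1))},\qquad\E\big[Z_{\beta'}Z_{\beta''}^{-\theta}\big]=e^{N(|\bA_0|^2/2+\mathcal L(\bA_0))}.
\]
As $|\bA_1|^2-|\bA_0|^2=2w$, it suffices to show that $\mathcal L(\bA_1)\leq\mathcal L(\bA_0)+o(1)$.

Place $n=\lfloor(N-1)/k\rfloor$ copies of the simplex in mutually orthogonal subspaces of $u^\perp$, and let $\bA_1,\dots,\bA_n$ be the corresponding tensors. For distinct $i,j\geq1$,
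\[
\langle\bA_i,\bA_j\rangle=\langle\bA_i,\bA_0\rangle=|\bA_0|^2=\beta'^2 .
\]
So their average $\bar\bA$ satisfies $|\bar\bA-\bA_0|^2=2w/n$. By invariance and concavity,
\[
\mathcal L(\bA_1)\leq\mathcal L(\bar\bA)\leq\mathcal L(\bA_0)+\theta\beta''\sqrt{2w/n},
\]
as required.\qed

\subsection{Proof of Lemma \ref{lem:second}}
Put $\kappa=k/(k-1)$. We first check that
\begin{equation}\label{eq:star}
2\beta^2\kappa^2\nu_r(1)\leq1 .
\end{equation}
Taylor's formula gives $\nu_r(1)=(1-r)^2\int_0^1(1-x)\nu''(r+(1-r)x)\,dx$. Since $\kappa(1-r)=1-q$ and $r\leq(1+q)/2$, the left-hand side of \eqref{eq:star} is at most
\[
(p-1)s_\beta(q)\int_0^12(1-x)\Big(1+\frac{1+x}{2z(q)}\Big)^{p-2}dx .
\]
In both cases of the theorem, $s_\beta(q)\leq s_c$ and $q\geq q_c$. So \eqref{eq:star} follows from \eqref{eq:A2} in the Appendix.

Fix $u$ and $n$, and let $W_n=Y_{\beta h^{r,u}}(\boldsymbol\tau^{(n)})$. Then $\E W_n=e^{nNw}$. The $nk$ vectors $\tau_i$ of $\boldsymbol\tau^{(n)}$ span a space of dimension $d=n(k-1)$, on which $\sum_i\tau_i\tau_i^T=\kappa I$. Let $B$ be the $d\times d$ corner of a Haar orthogonal matrix of size $N-1$. Then
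\[
\frac{\E W_n^2}{(\E W_n)^2}=\E\exp\Big(N\beta^2\sum_{i,j}\nu_r(\langle\tau_i,B\tau_j\rangle)\Big)\leq\E\exp\big(N\beta^2\kappa^2\nu_r(1)\|B\|_{\rm F}^2\big),
\]
where we used $\nu_r(x)\leq\nu_r(1)x^2$ on $[-1,1]$. The density of $B$ on the set of contractions is
\[
e^{O(\log N)}\det(I-B^TB)^{(N-2d-2)/2}\leq e^{O(\log N)}e^{-N\|B\|_{\rm F}^2/2}.
\]
By \eqref{eq:star}, the ratio of moments is therefore $e^{O(\log N)}$.

The Paley--Zygmund inequality and concentration now give $(nN)^{-1}\E\log W_n\to w$. The variance of $n^{-1}\beta\sum_ih^{r,u}(\tau_i)$ is $2w/(nN)$. Hence, for large $N$,
\[
\P\big((nN)^{-1}\log W_n<w-\eta/4\big)\leq e^{-cnN},
\]
with $c>0$ independent of $n$. Since $n$ is arbitrary, Lemma \ref{lem:copies} and \eqref{eq:Lip} show that $W(u)\geq e^{N(w-\eta/2)}$ w.o.p.

On $\{L_N\leq L\}$, \eqref{eq:WLip} and a union bound over a net of $e^{O(N)}$ points extend this to $\min_uW(u)\geq e^{N(w-\eta)}$. As $L$ is arbitrary, this bound holds w.o.p., and the lemma follows from \eqref{eq:bary}.\qed

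\section{Proof of Theorem \ref{thm:many}}

Let $\Delta(q,E)=\Phi_\beta(E)-\beta q^{p/2}E-T(q)$. This function is non-negative and convex in $E$, and it vanishes exactly when $q\in M(E)$. Define $\Delta^\eta$ in the same way with $T^\eta$ in place of $T$; the two agree for $q\leq1-\eta$. By Lemma \ref{lem:upper} and \eqref{eq:FPhi}, for large $k$ and small $\epsilon$,
\begin{equation}\label{eq:Gbound}
G^{\otimes k}(A_k(q,\epsilon))\leq\exp\big(-kN(\Delta^\eta(q,E_N)-2\eta)\big)
\end{equation}
with probability at least $1-2e^{-ckN}$, where $c=c(\eta)$.

Let $q\in(0,\qb)$ and $\theta=(q/\qb)^{p/2}$. Averaging the values at $0$ and $\qb$ in \eqref{eq:Phivar}, we get for all $E$
\[
\Delta(q,E)\geq(1-\theta)T(0)+\theta T(\qb)-T(q)=\Delta(q,\bar E_\beta)>0,
\]
by Lemma \ref{lem:max}. With $\eta$ small, \eqref{eq:Gbound} gives the linear lower bound. The linear upper bound was proved after \eqref{eq:IY}.

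Now let $q\in[\qb,1)$ and $E=E_\beta(q)$. By Lemma \ref{lem:max}, $\Delta(q,\cdot)$ vanishes only at $E$. By convexity it is bounded away from zero on $(-\infty,E-\delta]$ for each $\delta>0$. So \eqref{eq:Gbound} gives
\[
\E G^{\otimes k}(A_k(q,\epsilon))\leq\P(E_N>E-\delta)+e^{-c'kN},\qquad c'=c'(\delta)>0.
\]
Lemma \ref{lem:LDP} yields $\liminf_kI_k^-(q)\geq\Lambda(E)$.

It remains to prove that $I_k^+(q)\leq\Lambda(E)$ for every $k$. Assume first that $q>\qb$, and fix $\epsilon_1>0$. Since $M(E)=\{q\}$, there are $\eta,\delta>0$ such that $\Delta^\eta(q',E')\geq3\eta$ whenever $q'\in[0,1]$, $|q'-q|\geq\epsilon_1/2$ and $|E'-E|<\delta$. Take a large $n\geq k$ with $c(\eta)n>\Lambda(E)+1$, and a small $\epsilon<\epsilon_1/2$. Let $\mathcal Q$ and $c_1$ be given by Lemma \ref{lem:Ramsey} for $n$ and $\epsilon$.

By Lemma \ref{lem:LDP}, with probability at least $e^{-N\Lambda(E)-o(N)}$ we have $|E_N-E|<\delta$, and \eqref{eq:Gbound} holds for $n$ replicas at every $q'\in\mathcal Q$. On this event, for large $N$, the point $q'$ provided by Lemma \ref{lem:Ramsey} must lie within $\epsilon_1/2$ of $q$. Therefore
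\[
G^{\otimes k}(A_k(q,\epsilon_1))\geq G^{\otimes n}(A_n(q',\epsilon))\geq c_1 ,
\]
and $I_k^+(q)\leq\Lambda(E)$. The case $q=\qb$ follows because $I_k^+$ is lower semi-continuous by its definition. The second equality in \eqref{eq:limit} comes from \eqref{eq:Lambda} and Lemma \ref{lem:max}.\qed

\section{Proof of Theorem \ref{thm:mixed}}

Put $\rho=\sqrt q$, and let $\mathcal P$ be the span of the monomials $v^j$, where $j$ ranges over the degrees of $\nu$. The restriction of $h$ to any line through the origin belongs to $\mathcal P$. The proof turns on whether an element of $\mathcal P$ can have a sharp global maximum at $\rho$.

Let $\phi$ be the minimizer in \eqref{eq:CS} at a point $q_1\in[0,1)$, extended by a constant to $[0,q_1]$. Using it as a trial function at other points gives
\begin{equation}\label{eq:Tupper}
T(q_2)\leq T(q_1)-\frac12\int_{q_1}^{q_2}\big(\beta^2\nu''\phi+1/\phi\big)dt\qquad\text{for all }q_2\in[0,1).
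\end{equation}

\subsection{Proof of Part (1)}
For $v\in[-1,1]$, let $d(v)=\big||v|-\rho\big|$ if all the degrees are even, and $d(v)=|v-\rho|$ otherwise. We claim that for every $C_1$ there is $P\in\mathcal P$ with
\begin{equation}\label{eq:peak}
P(v)+T(v^2)+C_1d(v)^2\leq P(\rho)+T(q)\qquad\text{for }|v|<1 .
\end{equation}

Put $f_j(v)=(v/\rho)^j/j$. The polynomial $P_0=f_p-f_{p'}$ has a non-degenerate global maximum at $\rho$. It has no other global maximizer, except for $-\rho$ when $p$ is even. If $p$ is even and $\nu$ has an odd degree $j$, add to $P_0$ a small positive multiple of $f_j-f_p$, which is stationary at $\rho$ and smaller at $-\rho$ than at $\rho$. In all cases, $P_0(v)\leq P_0(\rho)-c\,d(v)^2$ on $[-1,1]$ for some $c>0$.

In \eqref{eq:Tupper} with $q_1=q$, the integrand is Lipschitz near $q$. Since $T$ is also bounded above, there are $\lambda$ and $C$ such that
\[
T(v^2)+\lambda v^{p'}\leq T(q)+\lambda\rho^{p'}+C(|v|-\rho)^2\qquad\text{for }|v|<1 .
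\]
So $P=\lambda v^{p'}+KP_0$ satisfies \eqref{eq:peak} for large $K$.

Fix $u\in\Sp$. Write the projection of $\nabla h(vu)$ onto $u^\perp$ as $\bg(v)=\sum_jv^{j-1}\bg_j$. The vectors $\bg_j$ are Gaussian with covariance $j\gamma_j^2I/N$, and are independent of each other and of $h|_{\R u}$. Consider the event
\[
\mathcal A=\Big\{\max_{|v|\leq1}|\beta h(vu)-P(v)|\leq\frac1k,\quad|\bg(\rho)|\leq\frac1{\sqrt k},\quad\max_j|\bg_j|\leq C_0\Big\}.
\]
Below, constants do not depend on $k$. Choose $C_0$ so that the third condition has probability tending to one given the second. This is possible since each $\bg_j$ is a fixed multiple of $\bg(\rho)$ plus an independent Gaussian vector. On $\mathcal A$ we have
\[
\tfrac12\beta^2|\bg(v)|^2\leq\beta^2/k+C_1d(v)^2
\]
with $C_1$ independent of $P$; when all the degrees are even, this uses that $\bg$ is odd. Choose $P$ according to \eqref{eq:peak} for this $C_1$.

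The first condition in $\mathcal A$ constrains finitely many Gaussian variables with variances of order $1/N$, and the second is a small ball event in dimension $N-1$. Hence, for large $N$,
\begin{equation}\label{eq:PA}
\P(\mathcal A)\geq\exp\big(-N(\tfrac12\log k+C)\big).
\end{equation}

We bound $Z_\beta$ conditionally on $\mathcal A$. Apply \eqref{eq:band} on the section $\{\langle\sigma,u\rangle=v\}$. The last field in \eqref{eq:band} is independent of the data on the line, and the mean of its Gibbs measure is uniform. So the linear term multiplies its partition function by a factor whose conditional mean is at most $\exp(N\beta^2|\bg(v)|^2/2+O(1))$. Use Markov's inequality for this factor and concentration for the partition function, at each point of a fine finite grid of values of $v$. By \eqref{eq:Lip} and \eqref{eq:PA}, $L_N$ is bounded in conditional probability for fixed $k$, so the grid suffices. With conditional probability tending to one, we obtain
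\begin{equation}\label{eq:denominator}
F_N(\beta)\leq\sup_{|v|<1}\big\{\beta h(vu)+T(v^2)+\tfrac12\beta^2|\bg(v)|^2\big\}+\frac1k\leq P(\rho)+T(q)+\frac Ck .
\end{equation}

Next, let $\mathbf e=(e_1,\dots,e_k)$ be orthonormal in $u^\perp$. The vectors $\rho u+\sqrt{1-q}\,e_i$ have Gram matrix $Q_q$. By rotation invariance, in \eqref{eq:IY} we may replace $Y(Q_q)$ by
\[
\tilde Y=\int\exp\Big(N\beta\sum_ih(\rho u+\sqrt{1-q}\,Oe_i)\Big)dO,
\]
where $O$ is a Haar orthogonal transformation of $u^\perp$. On $\mathcal A$ we have $|\sum_i\langle\bg(\rho),Oe_i\rangle|\leq1$, and so
\[
\frac1N\log\tilde Y\geq kP(\rho)-1-\beta+\frac1N\log Y_{\beta h^{q,u}}(\mathbf e).
\]
The last term is independent of $\mathcal A$. Since $0$ is multi-samplable for $\nu_q$, \eqref{eq:GY} shows that it exceeds $kF(\beta,q)-\frac12$ with probability $e^{-o(N)}$. By concentration, it exceeds $kF(\beta,q)-1$ with probability tending to one.

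Combining this with \eqref{eq:IY}, \eqref{eq:PA} and \eqref{eq:denominator}, we get
\[
-I_k^+(q)\geq\frac12\log\big(kr(1-q)^{k-1}\big)-\frac12\log k-\frac k2\log(1-q)-C\geq\frac12\log q-C,
\]
which proves Part (1).\qed

\subsection{Proof of Part (2)}
We claim that for small $\rho>0$ and all $P\in\mathcal P$,
\begin{equation}\label{eq:nopeak}
\sup_{|v|<1}\{P(v)+T(v^2)\}\geq P(\rho)+T(q)+q/4 .
\end{equation}
Since $\phi\leq1$, \eqref{eq:Tupper} gives $T(q)\leq T(0)-q/2$. If $P(\rho)\leq q/4$, then $v=0$ proves \eqref{eq:nopeak}.

Suppose that $P(\rho)>q/4$. Let $\|P\|$ be the sum of the absolute values of the coefficients. All the degrees are at least $3$, so $P(\rho)\leq\rho^3\|P\|$ and $\|P\|>1/(4\rho)$. Write $P(v)=\alpha v^{p_0}+P_1(v)$, where $p_0$ is the lowest degree, $P_1$ is odd, and $\alpha=0$ if $p_0$ is odd. Since $P(\rho)>0$, we have $\alpha\geq-\rho\|P_1\|$. By equivalence of norms on $\mathcal P$, for small $\rho$,
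\[
\max_{|v|\leq1/2}P(v)=\max_{0\leq v\leq1/2}\big(\alpha v^{p_0}+|P_1(v)|\big)\geq c\|P\|,\qquad c=c(\nu)>0 .
\]
This exceeds $P(\rho)$ by at least $(c-\rho^3)/(4\rho)$, which tends to infinity as $\rho\to0$. As $T$ is bounded on $[0,1/4]$, \eqref{eq:nopeak} follows.

Apply \eqref{eq:nopeak} to $P(v)=\beta h(vu)$, where $u\in\Sp$ maximizes $h(\rho u)$. By Proposition \ref{prop:TAP}, w.o.p.
\[
F_N(\beta)\geq\beta\max_{|m|^2=q}h(m)+T(q)+q/8 .
\]
Lemma \ref{lem:upper} with $\eta=q/16$ now gives the linear lower bound on $I_k^-(q)$. The upper bound was proved after \eqref{eq:IY}.\qed

\appendix
\section{Three inequalities for the critical overlap}

Let $p\geq3$ and $z_c=z(q_c)$, so that $s_c=1/(1+z_c)$. We prove that
\begin{gather}
z_c>1.815\ \text{ if }p=3,\qquad z_c>2p-4\ \text{ if }p\geq4,\label{eq:A1}\\
\frac{p-1}{1+z_c}\int_0^12(1-x)\Big(1+\frac{1+x}{2z_c}\Big)^{p-2}dx<1,\label{eq:A2}\\
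y(2z+z_c)\geq2y(z)\quad\text{for }z\geq z_c,\qquad\text{where }y(z)=z(1+1/z)^{p/2}.\label{eq:A3}
\end{gather}
Note that \eqref{eq:A1} implies $s_c<1/(p-1)$ and $q_c>\ell$.

We have $a(q)=(1-p/2)q^2+O(q^3)$ near $0$, and $a(q)\to1$ as $q\to1$. So $a$ is negative on $(0,q_c)$ and positive on $(q_c,1)$. In the variable $z>0$, this says that $z<z_c$ if and only if
\[
\log(1+z)>\frac{z(p+z)}{p(1+z)}.
\]
For $p=3$ and $z=1.815$, the number $1.0349$ separates the two sides. For $z=2p-4$, the two sides are separated by $1.605$, $1.9$ and $2.1$ when $p=4,5,6$, by $2.35$ when $p=7,8$, by $2.6$ when $9\leq p\leq11$, and by $3$ when $p\geq12$. This proves \eqref{eq:A1}.

For $p=3$, the left-hand side of \eqref{eq:A2} is $\frac2{1+z_c}(1+\frac2{3z_c})<0.98$. For $p\geq4$, it is at most $\frac{p-1}{2p-3}(1+\frac1{2p-4})^{p-2}\leq\frac35\sqrt e<0.99$.

For \eqref{eq:A3} with $p=3$, we have $y(z)^2=z^2+3z+3+1/z$, and so
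\[
y(2z+z_c)^2-4y(z)^2=(4z_c-6)z+z_c^2+3z_c-9+\frac1{2z+z_c}-\frac4z .
\]
This increases in $z$. At $z=z_c$ it equals $5z_c^2-3z_c-9-11/(3z_c)$, which increases in $z_c$ and exceeds $0.005$ at $1.815$.

For $p\geq4$, convexity of $x\mapsto(1+x)^{p/2}$ shows that $y(z)-z$ decreases to $p/2$. By \eqref{eq:A1}, $\xi:=p/(2z_c)\leq1/2$. Hence, for $z\geq z_c$,
\[
y(2z+z_c)-2y(z)\geq z_c+\frac p2-2\big(y(z_c)-z_c\big)\geq z_c\big(3+\xi-2e^{\xi}\big)>0 .
\]

\begin{thebibliography}{99}

\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.} 66, 2013.

\bibitem{BFM} A. Billoire, S. Franz and E. Marinari. On the tail of the overlap probability distribution in the Sherrington--Kirkpatrick model. arXiv:cond-mat/0206224.

\bibitem{Boursier} J. Boursier. Large deviations for the maximum of the generalized TAP free energy. arXiv:2607.29330.

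\bibitem{HBChen} H.-B. Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710.

\bibitem{WKChen} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18, 2013.

\bibitem{CS} A. Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87, 1992.

\bibitem{FPV} S. Franz, G. Parisi and M. A. Virasoro. The replica method on and off equilibrium. \emph{J. Physique I} 2, 1992.

\bibitem{GK} D. Gamarnik and E. C. K{\i}z{\i}lda\u{g}. Algorithmic obstructions in the random number partitioning problem. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{GH} A. Guionnet and J. Husson. Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48, 2020.

\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.

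\bibitem{HS} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

\bibitem{Ko} J. Ko. Free energy of multiple systems of spherical spin glasses with constrained overlaps. arXiv:1806.09772.

\bibitem{KPV} J. Kurchan, G. Parisi and M. A. Virasoro. Barriers and metastable states as saddle points in the replica approach. \emph{J. Physique I} 3, 1993.

\bibitem{LFD} B. Lacroix-A-Chez-Toine, Y. V. Fyodorov and P. Le Doussal. Replica-symmetry breaking transitions in the large deviations of the ground-state of a spherical spin-glass. arXiv:2306.11927.

\bibitem{PT} D. Panchenko and M. Talagrand. On the overlap in the multiple spherical SK models. \emph{Ann. Probab.} 35, 2007.

\bibitem{PDR} M. Pastore, A. Di Gioacchino and P. Rotondo. Large deviations of the free energy in the $p$-spin glass spherical model. arXiv:1909.06196.

\bibitem{Pei} Y. R. Pei. TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490.

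\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.

\bibitem{Landscapes} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576. Results are numbered as quoted in \cite{Pure}.

\bibitem{Pure} E. Subag. The free energy of spherical pure $p$-spin models --- computation from the TAP approach. arXiv:2101.04352.

\bibitem{Multi} E. Subag. TAP approach for multi-species spherical spin glasses I: general theory. arXiv:2111.07132.

\bibitem{Talagrand} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134, 2006.

\end{thebibliography}

\end{document}
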